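# The exact convergence exponent of a scaled gradient projection neural network for $\ell_1-\ell_2$ minimization: Application to Gaussian compressed sensing

Claude

*Autonomous unpublished manuscript*

**Keywords:** Neural network; Scaled gradient projection; $\ell_1-\ell_2$ minimization; Compressed sensing; Convergence exponent

**Abstract.** Liu and Hu proved that their scaled gradient projection neural network converges to a solution of the $\ell_1-\ell_2$ minimization problem. We find its exact worst-case exponent of convergence, for arbitrary data and any positive diagonal scaling. We then evaluate this exponent for an i.i.d. Gaussian sensing matrix and Gaussian noise of positive variance. Here the number of measurements is proportional to the signal length, and the empirical distribution of the signal converges with bounded fourth moment. Neither sparsity nor a restricted isometry condition is assumed. The limiting exponent is positive and explicit, and it has a phase transition: the value predicted by the Marchenko–Pastur law is correct in one regime and can be too large by an arbitrary factor in the other. With high probability, every smaller exponent holds from all initial points with dimension-free constants, after a lag proportional to the initial error. A lag of this order is unavoidable in the worst case.

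## 1. Introduction

Compressed sensing seeks a signal $x^0\in R^n$ from $k<n$ measurements $b=Ax^0+n_e$, where $n_e$ is noise. Finding the sparsest vector that fits the data is NP-hard [1], but the $\ell_1$ norm is a good substitute for sparsity when $A$ has the restricted isometry property (RIP) [2]. This leads to $\ell_1-\ell_2$ minimization, also called the LASSO [3]:
$$\min_{x\in R^n}\ \tfrac12\|b-Ax\|^2+\tau\|x\|_1,\qquad \tau>0. \tag{1}$$

Gradient-type algorithms for (1) converge linearly for all data, by the error bound of Luo and Tseng [4]. Near a nondegenerate solution with support $S$, their speed is governed by the smallest singular value $s_{\min}(A_S)$ of the selected columns [5,6].

Neural networks solve (1) in continuous time. Rozell et al. [7] introduced the locally competitive algorithm. Liu and Hu [8] proposed a network based on scaled gradient projection. Their main theorem states that every trajectory converges to an optimal solution, and it gives no rate. For related networks, Balavoine et al. [9,10] and Centorrino et al. [11] obtained explicit rates under RIP-type assumptions. Gokhale et al. [12] proved exponential decay of the cost for all data, in terms of a Polyak–Łojasiewicz constant.

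For Gaussian matrices, the distribution of the solution of (1) was determined by Bayati and Montanari [13], Miolane and Montanari [14] and Celentano et al. [15]. This line of work also bounds the local conditioning of (1) by unspecified dimension-free constants, from which some dimension-free rate can be extracted. We are not aware of an earlier determination of the true rate. The difficulty is that $S$ depends on $A$. If it did not, $s_{\min}(A_S)^2$ would approach the Marchenko–Pastur edge $(1-\sqrt\rho)^2$, where $\rho=\lim|S|/k$.

In this paper, we first sharpen the theorem of Liu and Hu to an exact exponent, under their hypotheses (Theorem 1). For Gaussian matrices and noise, we then locate $s_{\min}(A_S)$ for an arbitrary fixed signal (Theorem 3). In the proportional limit described in the abstract, with scaling close to $dI$, the exponent tends to
$$\min\{1,\ d(1-q_*)(1-\rho/q_*)\},$$
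where $q_*\in(\rho,\sqrt\rho\,]$ is explicit (Theorem 4). Both $q_*=\sqrt\rho$ and $q_*<\sqrt\rho$ occur, a transition of the type found in spiked covariance models [16].

Several tools are borrowed. The passage from local to global bounds in Theorem 2 follows [11]. Lemma 2 uses Silverstein's bidiagonal model [17]. The change of variables in Theorem 3 is a form of the Kac–Rice formula that appears in selective inference [18,19]. Similar Gaussian conditioning is used in [13] and, for Hessians of smooth objectives, in [20].

Section 2 recalls the network and proves the results. Section 3 evaluates the exponent in three examples, and Section 4 concludes.

## 2. The neural network model and convergence rate analysis

We write $\|\cdot\|$ for the Euclidean or spectral norm and $a_j$ for the columns of $A$. An index set used as a subscript selects entries or columns.

Let $x=u-v$ with $u,v\ge0$, and put $z=(u^T,v^T)^T$, $M=(A,-A)$ and $\Omega=R^{2n}_+$. Then (1) becomes
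$$\min_{z\in\Omega}\ F(z)=\tfrac12\|b-Mz\|^2+\tau\mathbf 1^Tz. \tag{2}$$
The network of [8] is
$$\dot z=-z+P_\Omega\big(z-D\nabla F(z)\big),\qquad z(0)\in\Omega, \tag{3}$$
where $D=\operatorname{diag}(d_1,\dots,d_{2n})$ has positive diagonal entries, the extreme ones being $d_{\min}$ and $d_{\max}$. By [8, Theorems 1, 3 and 4], the equilibria of (3) form the solution set $\Omega^*$ of (2), and every trajectory stays in $\Omega$ and converges to a point of $\Omega^*$.

For comparison, we also treat a scaled version of the network in [11]:
$$\dot x=-x+\operatorname{soft}\big(x-D_1A^T(Ax-b);\ \tau D_1\mathbf 1\big). \tag{4}$$
Here $D_1=\operatorname{diag}(d_1,\dots,d_n)$, and $\operatorname{soft}(s;\vartheta)=\operatorname{sign}(s)(|s|-\vartheta)_+$ acts entrywise. If $D=\operatorname{diag}(D_1,D_1)$, then $u-v$ obeys (4) once $v_j$ is subtracted from the input of the neuron $u_j$ in (3), and $u_j$ from that of $v_j$.

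The vectors $r=b-Mz^*$ and $g=\nabla F(z^*)=\tau\mathbf 1-M^Tr\ge0$ are the same for all $z^*\in\Omega^*$. The set $I=\{i:g_i>0\}$ is nonempty, because $g_j+g_{n+j}=2\tau$. Since $F(z)-F(z^*)=\frac12\|M(z-z^*)\|^2+g^Tz$, we have
$$\Omega^*=\{z\in\Gamma: Mz=Mz^*\},\qquad \Gamma=\{z\in\Omega:z_I=0\}.$$
We use the notation
$$\langle w,w'\rangle=w^TD^{-1}w',\qquad |w|^2=\langle w,w\rangle,\qquad \|w\|_*^2=|w|^2+\|Mw\|^2 .$$
The distance to $\Omega^*$ and the projection $\Pi$ onto $\Omega^*$ are taken in the norm $|\cdot|$.

**Lemma 1.** *(a) The $\|\cdot\|_*$-distance between two solutions of (3) is nonincreasing.*

*(b) Let $z(t)$ solve (3), let $w=z-\Pi z$, and let $0<\lambda<\min\{1,\nu\}$ and $\beta\ge0$. If*
$$\|Mw(t)\|\ge\sqrt\nu\,|w(t)|-\beta e^{-\lambda t}\quad\text{on }[0,T],$$
*then $|w(t)|\le C(|w(0)|+\beta)e^{-\lambda t}$ on $[0,T]$. The constant $C$ depends only on $\lambda$, $\nu$ and a bound for $\|MD^{1/2}\|$.*

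*Both statements hold for (4), with $A$, $D_1$ and the solution set of (1) in place of $M$, $D$ and $\Omega^*$.*

**Proof.** Take two points with difference $w$. Let $f$ be the difference of the vector field at these points, and let $\eta=w+f$. Each activation function is nondecreasing and 1-Lipschitz, so
$$|\eta|^2\le\langle\eta,w\rangle-(M\eta)^TMw .$$
For $V_\lambda(w)=(1-2\lambda)|w|^2+\|Mw\|^2$, this gives
$$\nabla V_\lambda(w)^Tf\le4(1-\lambda)\langle w,\eta\rangle-2|\eta|^2-2V_\lambda\le2(1-\lambda)^2|w|^2-2V_\lambda ,$$
and hence
$$\nabla V_\lambda(w)^Tf+2\lambda V_\lambda\le2(1-\lambda)\big(\lambda|w|^2-\|Mw\|^2\big). \tag{5}$$
The case $\lambda=0$ proves (a).

For (b), note that $\frac d{dt}|w|^2=2\langle w,\dot z\rangle$, that $\frac d{dt}Mw=M\dot z$, and that $\Pi z$ is an equilibrium. Thus (5) bounds the time derivative of $V=V_{\lambda'}(w(t))$, where we fix $\lambda'\in(\lambda,\min\{1,\nu\})$. The hypothesis gives $\lambda'|w|^2\le\|Mw\|^2+C\beta^2e^{-2\lambda t}$. Therefore
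$$\dot V+2\lambda'V\le2C\beta^2e^{-2\lambda t},\qquad (1-\lambda')|w|^2\le V+C\beta^2e^{-2\lambda t}.$$
Integrate the first inequality and insert the result in the second. □

We can now identify the exponent. Define
$$\mu=\inf_{z\in\Gamma\setminus\Omega^*}\frac{\|M(z-z^*)\|^2}{\operatorname{dist}(z,\Omega^*)^2},\qquad \Lambda=\min\{1,\mu\}, \tag{6}$$
with $\inf\emptyset=\infty$. Call the problem *nondegenerate* if $\Omega^*=\{z^*\}$ and $z_i^*+g_i>0$ for all $i$. In that case $\mu$ is the least eigenvalue of $(DM^TM)_{JJ}$, where $J$ is the support of $z^*$. Thus, if $S\neq\emptyset$ is the support of the solution of (1),
$$d_{\min}\,s_{\min}(A_S)^2\le\mu\le d_{\max}\,s_{\min}(A_S)^2. \tag{7}$$

**Theorem 1.** *For all $A$, $b$, $\tau>0$ and $D$, we have $\Lambda>0$, and the following hold.*

*(i) Every solution of (3), with limit $\hat z$, satisfies $\|z(t)-\hat z\|=O(e^{-\lambda t})$ for every $\lambda\in(0,\Lambda)$.*

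*(ii) Some solution satisfies $\operatorname{dist}(z(t),\Omega^*)\ge ce^{-\Lambda t}$ for all $t\ge0$, with $c>0$.*

*(iii) If the problem is nondegenerate, then $t^{-1}\ln\|z(t)-z^*\|\to-\Lambda$ for almost every $z(0)\in\Omega$.*

**Proof.** For $z\in\Gamma$ and $\bar z=\Pi z$, the vector $w=z-\bar z$ lies in the intersection of the tangent cone of $\Gamma$ and the normal cone of $\Omega^*$ at $\bar z$. Conversely, each $w$ in this intersection satisfies $\bar z+sw\in\Gamma$ and $\Pi(\bar z+sw)=\bar z$ for small $s>0$. Both sets are polyhedra, so only finitely many closed cones arise. Hence the infimum (6), if finite, is attained at some pair $(\bar z,w)$ with $w\ne0$. It is positive, since $Mw=0$ would put $\bar z+sw$ in $\Omega^*$.

(i) For $i\in I$, the input $z_i-d_i\partial_iF(z)$ tends to $-d_ig_i<0$. So eventually $\dot z_i=-z_i$, and $z(t)$ is within $O(e^{-t})$ of $\Gamma$. By (6), Lemma 1(b) applies with $\nu=\Lambda$ and gives $\operatorname{dist}(z(t),\Omega^*)=O(e^{-\lambda t})$. The vector field is Lipschitz and vanishes on $\Omega^*$, so $\|\dot z\|=O(e^{-\lambda t})$. Integration proves (i).

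(ii) If $\Lambda=1$, start with $z_i(0)>0$ for some $i\in I$ and use $\dot z_i\ge-z_i$.

If $\mu<1$, take the minimizing pair $(\bar z,w)$. The $C^1$ function $\|M(z-\bar z)\|^2-\mu\operatorname{dist}(z,\Omega^*)^2$ is nonnegative on $\Gamma$. For $0<s\le s_0$ it vanishes at $\bar z+sw$, where its gradient is $2s\pi$ with $\pi=M^TMw-\mu D^{-1}w$. Hence $\pi_i\ge0$ for $i\notin I$, and $\pi_i(\bar z_i+sw_i)=0$ for all $i$ and all these $s$. After decreasing $s_0$, we also have $g+s\pi\ge0$. At $z=\bar z+sw$,
$$z-D\nabla F(z)=\big(\bar z+(1-\mu)sw\big)-D(g+s\pi)$$
is a difference of nonnegative vectors with disjoint supports. Its projection on $\Omega$ is therefore $\bar z+(1-\mu)sw$. It follows that $z(t)=\bar z+s_0e^{-\mu t}w$ solves (3).

(iii) Near $z^*$, the system is linear in $z-z^*$. Its eigenvalues are $-1$ and those of $-(DM^TM)_{JJ}$. Let $l$ be a left eigenvector for $-\Lambda$. The flow maps of (3) are bi-Lipschitz on $R^{2n}$, so almost every trajectory has $l^T(z(t)-z^*)\ne0$ at all integer times. For large $t$, this quantity is then a nonzero multiple of $e^{-\Lambda t}$. Together with (i), this proves (iii). □

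The constants in Theorem 1 depend on the instance. Next, we give a version in which they are controlled. For $0<\gamma<\tau$, let $E_\gamma=\{j:|a_j^Tr|>\tau-\gamma\}$.

**Theorem 2.** *Let $p\ge0$ be an integer and $0<\lambda<\min\{1,\nu\}$. Suppose that*
$$d_{\min}\|Ax\|^2\ge\nu\|x\|^2\quad\text{whenever $x$ has at most $p$ nonzero entries outside $E_\gamma$.} \tag{8}$$
*Then (1) and (2) have unique solutions $x^*$ and $z^*$, and every solution of (3) satisfies*
$$\|z(t)-z^*\|\le KR\,e^{-\lambda(t-KR)},\qquad R=\|z(0)-z^*\|. \tag{9}$$
*If $p\ge1$, every solution of (4) satisfies*
$$\|x(t)-x^*\|\le KR\,e^{-\lambda(t-KR/\sqrt p)},\qquad R=\|x(0)-x^*\|. \tag{10}$$
*The constant $K$ depends only on $\lambda,\nu,\gamma$ and upper bounds for $\|A\|$, $d_{\max}$ and $1/d_{\min}$.*

**Proof.** All solutions of (1) are supported in $E_\gamma$ and have the same image under $A$, so (8) gives uniqueness. Let $w$ denote $z-z^*$ or $x-x^*$. We first show that
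$$\|w(t)\|_*\le C_0e^{-\lambda t}\|w(0)\|_*\quad\text{if }\|w(0)\|_*\le R_0, \tag{11}$$
where $R_0=\varepsilon_0$ for (3) and $R_0=\varepsilon_0\sqrt p$ for (4). All constants, including $\varepsilon_0$, have the same dependence as $K$. The ball in (11) is invariant by Lemma 1(a).

For (3), let $J=\{i:g_i<\gamma\}$. Up to signs and order, the columns of $M_J$ are those of $A_{E_\gamma}$. If $\varepsilon_0$ is small, the input $(w-DM^TMw)_i-d_ig_i$ is negative for all $i\notin J$, so $w_i(t)=e^{-t}w_i(0)$ for these $i$. By (8), Lemma 1(b) applies with $\beta=C|w(0)|$, which gives (11).

For (4), write $\dot w=-w+\eta$ and $y=w-D_1A^TAw$. For $j\notin E_\gamma$,
$$|\eta_j|\le(|y_j|-d_j\gamma)_+\le y_j^2/(d_j\gamma).$$
So the entries of $\eta$ outside $E_\gamma$ have $\ell_1$ norm at most $C|w|^2\le C\varepsilon_0\sqrt p\,|w|$. Let $N=\max_{[0,T]}e^{\lambda t}|w(t)|$. For $t\le T$, the entries outside $E_\gamma$ of
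$$w(t)-e^{-t}w(0)=\int_0^te^{s-t}\eta(s)\,ds$$
have $\ell_1$ norm at most $C\varepsilon_0\sqrt p\,Ne^{-\lambda t}$. Deleting all but the $p$ largest of them changes the vector by at most $C\varepsilon_0Ne^{-\lambda t}$ in Euclidean norm. By (8), Lemma 1(b) applies with $\beta=C(|w(0)|+\varepsilon_0N)$. Hence $N\le C'(|w(0)|+\varepsilon_0N)$, and a small $\varepsilon_0$ gives (11).

Finally, choose $T_0$ with $C_0e^{-\lambda T_0}\le\frac12$. If $\|w(0)\|_*>R_0$, compare the trajectory with the one whose initial error is $R_0w(0)/\|w(0)\|_*$. Lemma 1(a) and (11) give
$$\|w(T_0)\|_*\le\|w(0)\|_*-R_0/2 .$$
The ball is therefore reached by time $2T_0\|w(0)\|_*/R_0$. Before that time $\|w\|_*$ does not increase, and afterwards (11) applies. □

We now turn to compressed sensing. From here on, $A$ has independent $N(0,1/k)$ entries, $x^0$ is deterministic, and $n_e\sim N(0,\sigma^2I_k)$ is independent of $A$, with $\sigma>0$.

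Almost surely, the solution $x^*$ is unique and the columns with $|a_j^Tr|=\tau$ are linearly independent [21]. Let $S$ be the support of $x^*$. Given $A$, an equality $|a_j^Tr|=\tau$ with $j\notin S$ confines $b$ to finitely many hyperplanes. Hence the problem is almost surely nondegenerate.

For $\rho\in[0,1]$ and vectors $\phi,\kappa$ with $\|\phi\|\le1$, define
$$\Psi(\rho,\phi,\kappa)=\min_{\|\xi\|\le1}\Big[(\kappa^T\xi)^2+\big(N_1(\xi)-\sqrt\rho\,N_2(\xi)\big)^2\Big]^{1/2}, \tag{12}$$
where $N_1(\xi)=\sqrt{1-(\phi^T\xi)^2}$ and $N_2(\xi)=\sqrt{1-\|\xi\|^2}$. Since $N_2\le N_1$, the minimum is attained in the span of $\phi$ and $\kappa$. Thus $\Psi$ is a continuous function of $\rho$ and of the Gram matrix of $\phi,\kappa$.

**Lemma 2.** *For each $\varepsilon>0$ there are $C,c>0$ with the following property. Let $C\le s\le k$, let $\phi,\kappa\in R^s$ with $\|\phi\|<1$, and let $Y$ have $k-1$ independent rows with law $N(0,(I_s-\phi\phi^T)/k)$. Then, with probability at least $1-Ce^{-ck}$,*
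$$\big|\lambda_{\min}(\kappa\kappa^T+Y^TY)^{1/2}-\Psi(s/k,\phi,\kappa)\big|\le\varepsilon .$$

**Proof.** It suffices to obtain an error $O(\varepsilon)$. Put $\rho=s/k$ and $\Sigma=I_s-\phi\phi^T$, and write $Y=G\Sigma^{1/2}$, where $G$ has independent $N(0,1/k)$ entries. Let $L$ be a plane containing $\phi$ and $\kappa$, and let $y_\perp$ denote the component of $y$ orthogonal to $L$. If $x$ is a unit vector with component $\xi$ in $L$, and $y=\Sigma^{1/2}x$, then
$$\|y\|=N_1(\xi),\qquad\|y_\perp\|=N_2(\xi),\qquad x^T(\kappa\kappa^T+Y^TY)x=(\kappa^T\xi)^2+\|Gy\|^2. \tag{13}$$

Fix a unit vector $f_1\in L$ and bidiagonalize $G$ on $\operatorname{span}(f_1)\oplus L^\perp$ by Householder reflections [17]. This gives a random orthonormal basis $f_2,\dots,f_{s-1}$ of $L^\perp$ such that, for $y=\sum_{j<s}y_jf_j$,
$$\|Gy\|^2=\sum_{j<s}(p_jy_j-p'_{j+1}y_{j+1})^2,\qquad kp_j^2\sim\chi^2_{k-j},\quad kp_j'^2\sim\chi^2_{s-j},$$
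where $p_j,p_j'\ge0$ and $y_s=0$. Outside an event of probability $Ce^{-ck}$, all $p_j$ and $p_j'$ are within $\varepsilon$ of $\sqrt{1-j/k}$ and $\sqrt{\rho-j/k}$, respectively, and $\|G\|\le3$.

*Lower bound.* Let $m=\sum_{j\ge2}jy_j^2/k$, so that $m\le\rho\|y_\perp\|^2\le\|y\|^2$. For large $k$, the triangle inequality gives
$$\|Gy\|\ge\sqrt{\|y\|^2-m}-\sqrt{\rho\|y_\perp\|^2-m}-3\varepsilon\|y\|\ge\|y\|-\sqrt\rho\,\|y_\perp\|-3\varepsilon\|y\| .$$
Apply this with $f_1$ ranging over an $\varepsilon$-net of the unit circle of $L$. The last bound then holds for all $y\in R^s$, with $6\varepsilon$ in place of $3\varepsilon$. Now use (13).

*Upper bound.* Let $\xi\in L$ attain (12). Choose $f_1$ so that $\Sigma^{1/2}\xi$ is a nonnegative multiple of it. Put $\vartheta=N_2(\xi)/N_1(\xi)$, fix an integer $l\ge1+\varepsilon^{-2}$, and take $C>l$. Define
$$y_1=\sqrt{1-\vartheta^2},\qquad y_j=c_0\vartheta^{j-1}\quad(2\le j\le l),\qquad c_0^{-2}=\sum_{i=0}^{l-2}\vartheta^{2i},$$
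and $y_j=0$ for $j>l$. Then $\|y\|=1$, $\|y_\perp\|=\vartheta$, and
$$c_0^2-y_1^2=c_0^2\vartheta^{2l-2}\le1/(l-1)\le\varepsilon^2 .$$
Thus $y_{j+1}-\vartheta y_j$ vanishes except at $j=1$ and $j=l$, where its modulus is at most $\varepsilon$. For $j\le l$ and large $k$, we have $p_j=1+O(\varepsilon)$ and $p_j'=\sqrt\rho+O(\varepsilon)$. Hence $\|Gy\|\le1-\sqrt\rho\,\vartheta+O(\varepsilon)$. The unit vector $x=\xi+N_1(\xi)y_\perp$ satisfies $\Sigma^{1/2}x=N_1(\xi)y$, and (13) finishes the proof. □

The next theorem shows that the columns selected by (1) behave like the model of Lemma 2. For $x\in R^n$, put
$$h(x)=\begin{pmatrix}x^0-x\\ \sigma\sqrt k\end{pmatrix},\qquad \phi(x)=\frac{x^0-x}{\|h(x)\|},\qquad \kappa(x)=\frac{A^T(b-Ax)}{\|b-Ax\|}.$$

**Theorem 3.** *For each $\varepsilon>0$ there are $C,c>0$, depending only on $\varepsilon$, such that the following holds in the Gaussian model, for all $k,n,x^0$, all $\sigma,\tau>0$ and every integer $p\ge0$. With probability at least $1-Ce^{-ck}\sum_{i\le p}\binom ni$,*
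$$\big|s_{\min}(A_E)-\Psi\big(|E|/k,\ \phi(x^*)_E,\ \kappa(x^*)_E\big)\big|\le\varepsilon \tag{14}$$
*for all $E\supseteq S$ with $|E\setminus S|\le p$ and $C\le|E|\le k$.*

**Proof.** Let $\tilde A=(A,\ n_e/(\sigma\sqrt k))$. This matrix has independent $N(0,1/k)$ entries, and $b-Ax=\tilde Ah(x)$.

First, we find the joint law of $\tilde A$ and a slightly perturbed solution. Subtract $\theta^Tx$ from the objective of (1), where $\theta$ is independent of $\tilde A$ and uniform on $[-\iota,\iota]^n$, with $0<\iota<\tau$. Let $\pi$ be its density. For $\omega\in R^n$, put $x=\operatorname{soft}(\omega;\tau)$, let $S(\omega)$ be the support of $x$, and define
$$\Theta(\omega)=\omega-x-A^T(b-Ax).$$
The solutions of $\Theta(\omega)=\theta$ are the vectors $x+A^T(b-Ax)+\theta$, where $x$ minimizes the perturbed problem. They form a nonempty convex set. The map $\Theta$ is piecewise affine, with Jacobian determinant
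$$\Delta=\det\big(A_{S(\omega)}^TA_{S(\omega)}\big).$$
The singular pieces and the boundaries of the pieces have null images. So, for almost every $\theta$, all solutions are isolated, and there is exactly one, denoted by $\omega^\theta$. A change of variables and Fubini's theorem give, for every measurable set $\mathcal B$,
$$\mathbb P\big((\omega^\theta,\tilde A)\in\mathcal B\big)=\int_{R^n}\mathbb E\big[\mathbf 1_{\mathcal B}(\omega,\tilde A)\,\pi(\Theta(\omega))\,\Delta\big]\,d\omega. \tag{15}$$
Let $\mathcal B$ be the set where the assertion of the theorem fails with $x$ and $S(\omega)$ in place of $x^*$ and $S$.

Next, fix $\omega$, so that $x$, $h$ and $\phi$ are deterministic. Put $\bar r=\tilde Ah$, and let the columns of $U=U(\bar r)$ be an orthonormal basis of $\bar r^\perp$. With $Y=U^TA$, we have
$$A^TA=\kappa\kappa^T+Y^TY,\qquad \Theta(\omega)=\omega-x-\|\bar r\|\kappa .$$
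Let $P$ be the orthogonal projection onto $h^\perp$. Then $\tilde AP$ is independent of $\bar r$, and $U^T\tilde A=U^T\tilde AP$. Given $\bar r$, the Gaussian arrays $U^T\tilde AP$ and $\bar r^T\tilde AP$ are independent, and the latter determines $\kappa$. Consequently $Y$ is independent of $(\bar r,\kappa)$, and its $k-1$ rows are independent with law $N(0,(I_n-\phi\phi^T)/k)$. Lemma 2 and a union bound over $E$ yield
$$\mathbb P(\mathcal B\mid\bar r,\kappa)\le\varepsilon_1:=Ce^{-ck}\sum_{i\le p}\binom ni .$$

It remains to control the weight $\Delta$. Let $s=|S(\omega)|$. If $s=0$ or $s>k$, then $\Delta$ is constant. Otherwise, whiten the rows of $Y_{S(\omega)}$ and rotate the transformed $\kappa_{S(\omega)}$ onto the last axis. Gram–Schmidt orthogonalization shows that, given $(\bar r,\kappa)$, $\Delta$ is a constant multiple of a product of independent variables
$$\chi^2_{k-1}\,\chi^2_{k-2}\cdots\chi^2_{k-s+1}\,\big(c_1+\chi^2_{k-s}\big),\qquad c_1\ge0 .$$
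For $\chi_j^2$ with $j\ge1$, the second moment divided by the squared mean is $1+2/j$. Adding $c_1$ does not increase this ratio. Since $\prod_{j=1}^{k-1}(1+2/j)\le k^2$, the Cauchy–Schwarz inequality gives
$$\mathbb E[\mathbf 1_{\mathcal B}\Delta\mid\bar r,\kappa]\le k\sqrt{\varepsilon_1}\ \mathbb E[\Delta\mid\bar r,\kappa].$$
The factor $\pi(\Theta(\omega))$ is a function of $(\bar r,\kappa)$, and (15) equals 1 when $\mathcal B$ is replaced by the whole space. Therefore the probability in (15) is at most $k\sqrt{\varepsilon_1}$.

Finally, let $\iota\to0$. By uniqueness, $\omega^\theta\to x^*+A^Tr$ almost surely. By nondegeneracy, no entry of this limit has modulus $\tau$, so eventually $S(\omega^\theta)=S$. Also $r\ne0$, because $b\ne0$. A violation of (14) is a strict inequality, so it persists for small $\iota$. By Fatou's lemma its probability is at most $k\sqrt{\varepsilon_1}$, which gives the stated bound after changing $C$ and $c$. □

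To evaluate (14), we make the following assumption.

**(G)** The numbers $\sigma,\tau>0$ are fixed, and $k/n\to\delta\in(0,1)$. The empirical distribution of the entries of $x^0$ converges weakly to the law of a variable $X$ with $\mathbb P(X\ne0)>0$, and $n^{-1}\sum_j|x_j^0|^4$ is bounded.

We use the following known description of $x^*$ [13–15]. Let $Z\sim N(0,1)$ be independent of $X$. Under (G), the system
$$\zeta^2=\sigma^2+\frac1\delta\,\mathbb E\big[\operatorname{soft}(X+\zeta Z;\alpha\zeta)-X\big]^2,\qquad \tau=\alpha\zeta(1-\rho),\qquad \rho=\frac1\delta\,\mathbb P(|X+\zeta Z|>\alpha\zeta) \tag{16}$$
has a unique solution with $\alpha,\zeta>0$, and $0<\rho<1$. In probability,
$$|S|/k\to\rho,\qquad \|r\|/\sqrt k\to(1-\rho)\zeta. \tag{17}$$
Moreover, for $\tilde x=x^*+A^Tr/(1-|S|/k)$, the empirical law of the pairs $(\tilde x_j,x_j^0)$ converges in probability, in the Wasserstein-2 distance, to the law of $(X+\zeta Z,X)$.

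Let $m_1$ and $m_2$ be the mean and the variance of $\alpha-Z\operatorname{sign}(X+\zeta Z)$, conditioned on $|X+\zeta Z|>\alpha\zeta$. Define
$$H(q)=m_2q+\frac{m_1^2\,q(1-q)}{1-q+\alpha^2q},\qquad q_*=\max\{q\in[\rho,\sqrt\rho\,]:H(q)\le1\},\qquad \psi=(1-q_*)\Big(1-\frac\rho{q_*}\Big). \tag{18}$$

**Theorem 4.** *Consider the Gaussian model under (G). Let $D$, which may depend on the data, satisfy $\max_i|d_i-d|\to0$ in probability for a constant $d>0$. Put $\Lambda_*=\min\{1,d\psi\}$.*

*(i) We have $0<\psi\le(1-\sqrt\rho)^2$, with equality on the right if and only if $H(\sqrt\rho)\le1$.*

*(ii) In probability, $s_{\min}(A_S)^2\to\psi$ and $\Lambda\to\Lambda_*$. Almost surely, $t^{-1}\ln\|z(t)-z^*\|\to-\Lambda$ for almost every initial point of (3).*

*(iii) For every $\lambda\in(0,\Lambda_*)$ there is a constant $K$, independent of $n$, such that with probability tending to one, all solutions of (3) and (4) satisfy, for all $t\ge0$,*
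$$\|z(t)-z^*\|\le KR\,e^{-\lambda(t-KR)},\qquad \|x(t)-x^*\|\le KR\,e^{-\lambda(t-KR/\sqrt n)},$$
*where $R$ is the Euclidean norm of the respective initial error.*

**Proof.** First, we compute the arguments of $\Psi$. Write $h,\phi,\kappa$ for their values at $x^*$. Let $\hat\vartheta=\tau/(1-|S|/k)$, which tends to $\alpha\zeta$. The optimality conditions give $x^*=\operatorname{soft}(\tilde x;\hat\vartheta)$, so $\|h\|^2/k\to\zeta^2$ by (16). For $j\in S$,
$$\kappa_j=\frac{\tau\operatorname{sign}(\tilde x_j)}{\|r\|},\qquad \phi_j=\frac{x_j^0-\tilde x_j+\hat\vartheta\operatorname{sign}(\tilde x_j)}{\|h\|}.$$
Since $X+\zeta Z$ has a density, (17) and the Wasserstein convergence yield
$$\|\kappa_S\|^2\to\rho\alpha^2,\qquad \kappa_S^T\phi_S\to\rho\alpha m_1,\qquad \|\phi_S\|^2\to\rho(m_1^2+m_2)\le1-\sigma^2/\zeta^2<1. \tag{19}$$
These limits form the Gram matrix of $\bar\kappa=\sqrt\rho\,(\alpha,0)^T$ and $\bar\phi=\sqrt\rho\,(m_1,\sqrt{m_2})^T$.

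By (19), $H(\rho)<1$. Hence $q_*$ is well defined and exceeds $\rho$. The function $(1-q)(1-\rho/q)$ increases strictly from $0$ to $(1-\sqrt\rho)^2$ on $[\rho,\sqrt\rho\,]$. This proves (i).

Next, we show that $\Psi(\rho,\bar\phi,\bar\kappa)^2=\psi$. For every $q\in(0,1)$, direct expansion shows that the expression in square brackets in (12) equals
$$(1-q)\Big(1-\frac\rho q\Big)+\rho\,Q_q(\xi)+\frac1q\big(qN_1(\xi)-\sqrt\rho\,N_2(\xi)\big)^2, \tag{20}$$
where
$$Q_q(\xi)=\alpha^2\xi_1^2+\frac{1-q}q\|\xi\|^2-(1-q)\big(m_1\xi_1+\sqrt{m_2}\,\xi_2\big)^2 .$$
This is a positive definite diagonal form minus a form of rank one. It is positive semidefinite exactly when $H(q)\le1$, and it is singular when $H(q)=1$. Taking $q=q_*$ in (20) gives $\Psi^2\ge\psi$.

If $q_*=\sqrt\rho$, equality holds at $\xi=0$. Otherwise $H(q_*)=1$. Along a null direction of $Q_{q_*}$, the quantity $q_*N_1-\sqrt\rho\,N_2$ is negative at $\xi=0$ and positive at $\|\xi\|=1$. It vanishes in between, and equality holds there. Now Theorem 3 with $p=0$, (7) and Theorem 1(iii) prove (ii).

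Finally, fix $\nu\in(\lambda,d\psi)$ and $\varepsilon>0$ with $\sqrt\psi-3\varepsilon>\sqrt{\nu/d}$. Suppose that $E\supseteq S$ and $|E\setminus S|\le2\beta n$. By the fourth moment bound and (17), with probability tending to one, uniformly in $E$,
$$\|\phi_{E\setminus S}\|^2\le\frac{\|x^0_{E\setminus S}\|^2}{\sigma^2k}\le C\sqrt\beta,\qquad \|\kappa_{E\setminus S}\|^2\le\frac{2\beta n\tau^2}{\|r\|^2}\le C\beta .$$
For small $\beta>0$, we therefore have $|E|\le k$, and the value of $\Psi$ in (14) is at least $\sqrt\psi-\varepsilon$. For small $\beta$, the failure probability in Theorem 3 with $p=\lfloor2\beta n\rfloor$ also tends to zero. Fix such a $\beta$. With probability tending to one, $s_{\min}(A_E)\ge\sqrt\psi-2\varepsilon$ for all these sets $E$.

An index in $E_\gamma\setminus S$ satisfies $(1-\gamma/\tau)\hat\vartheta<|\tilde x_j|\le\hat\vartheta$. Since $X+\zeta Z$ has a density, a small fixed $\gamma$ gives $|E_\gamma\setminus S|\le\beta n$ with probability tending to one. Then (8) holds with $p=\lfloor\beta n\rfloor$. Also $\|A\|\le2+\delta^{-1/2}$ with probability tending to one. Theorem 2 proves (iii). □

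**Remark.** The scaling $d_j=d_{n+j}=\|a_j\|^{-2}$ used in [8] satisfies the hypothesis of Theorem 4 with $d=1$. For (3), part (ii) excludes every exponent above $\Lambda_*$. The order of the lag $KR$ is also optimal. Indeed, along every trajectory,
$$\dot z_j/d_j+\dot z_{n+j}/d_{n+j}\ge-\partial_jF-\partial_{n+j}F=-2\tau .$$
If $z(0)$ is obtained by adding $R/\sqrt2$ to the entries $j$ and $n+j$ of $z^*$, it follows that $\|z(t)-z^*\|\ge R/\sqrt2-d_{\max}\tau t$. Network (4) has no such slow direction. Started at $x(0)=0$, it has $R=O(\sqrt n)$, so (iii) gives $\|x(t)-x^*\|\le K'e^{-\lambda t}\|x^*\|$ with $K'$ independent of $n$.

## 3. Illustrative examples

The following examples evaluate (18); they are not simulations. We take $d=1$, so that $\Lambda_*=\psi$. It is convenient to choose $\alpha$ and $\zeta$ first and to read $\sigma,\tau>0$ from (16).

**Example 1.** Let $X$ be a centered Gaussian variable, so that the signal is dense, and suppose that $\alpha\ge1$. Let $N$ be $X+\zeta Z$ divided by its standard deviation. Then $Z=\beta N+\sqrt{1-\beta^2}\,N'$, where $0<\beta<1$ and $N'$ is an independent standard normal variable. The conditioning event is $|N|>\alpha\beta$.

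A standard normal variable conditioned to exceed $\alpha\beta$ has variance at most 1 and mean in $(0,\alpha\beta+1]$. Hence $m_2\le1$ and $|m_1|\le\alpha$, and so $H(q)\le q+(1-q)=1$. The exponent is the Marchenko–Pastur value $(1-\sqrt\rho)^2$.

**Example 2.** Let $X=\pm1$ with probability $\epsilon/2$ each, and $X=0$ otherwise. Up to errors that vanish as $\zeta\to0$,
$$\begin{aligned}\delta\rho&=\epsilon+2(1-\epsilon)\,\mathbb P(Z>\alpha),\\ \delta\rho\,m_1&=\epsilon\alpha-2(1-\epsilon)\,\mathbb E(Z-\alpha)_+,\\ \delta\rho\,(m_1^2+m_2)&=\delta(1-\sigma^2/\zeta^2)=\epsilon(1+\alpha^2)+2(1-\epsilon)\,\mathbb E(Z-\alpha)_+^2 .\end{aligned} \tag{21}$$
Take the proportions of the experiment in [8], namely $\delta=1024/4096$ and $\epsilon=160/4096$. Let $\alpha=2.25$ and $\zeta=0.11$, for which the errors in (21) are below $10^{-8}$. We obtain
$$\sigma\approx0.020,\quad\tau\approx0.186,\quad\rho\approx0.250,\quad m_1\approx1.275,\quad m_2\approx2.243 .$$
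Here $H(\sqrt\rho)\approx1.26>1$ and $q_*\approx0.379$. The exponent is $\psi\approx0.211$, whereas $(1-\sqrt\rho)^2\approx0.250$.

**Example 3.** In the same signal family, let $\alpha\to\infty$, with $\epsilon=2\,\mathbb P(Z>\alpha)/\alpha$ and $\delta=\epsilon(\alpha^2+\alpha)$. For each $\alpha$, take $\zeta$ sufficiently small. We have $\mathbb E(Z-\alpha)_+^i\le i!\,\alpha^{-i}\,\mathbb P(Z>\alpha)$ for $i=1,2$. So (21) gives $\sigma>0$ for large $\alpha$, together with
$$\rho\sim1/\alpha,\qquad m_1\to1,\qquad\rho m_2\to1 .$$
The inequality $H(q_*)\le1$ implies $q_*\le1/m_2$. Therefore $\psi\le1-\rho m_2\to0$, while $(1-\sqrt\rho)^2\to1$. Treating the support as independent of $A$ can thus overstate the speed of the network by an arbitrarily large factor.

## 4. Conclusions

The convergence theorem of Liu and Hu holds with the exact worst-case exponent $\min\{1,\mu\}$ for all data. For i.i.d. Gaussian matrices and noise under (G), with scaling close to $dI$, this exponent tends to the explicit positive limit $\min\{1,d\psi\}$. With high probability, every smaller exponent holds globally with dimension-free constants, after a lag of optimal order in the initial error.

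Two questions remain open here. The limit formula has not been extended to other ensembles, such as the row-orthonormalized matrices simulated in [8]. Also, for the particular start $z(0)=0$ our bound on the lag of (3) is $O(\sqrt n)$, and we have not determined its true order.

## References

[1] B.K. Natarajan, Sparse approximate solutions to linear systems, SIAM J. Comput. 24 (1995) 227–234.

[2] E.J. Candès, J. Romberg, T. Tao, Stable signal recovery from incomplete and inaccurate measurements, Commun. Pure Appl. Math. 59 (2006) 1207–1223.

[3] R. Tibshirani, Regression shrinkage and selection via the lasso, J. R. Stat. Soc. Ser. B 58 (1996) 267–288.

[4] Z.-Q. Luo, P. Tseng, On the linear convergence of descent methods for convex essentially smooth minimization, SIAM J. Control Optim. 30 (1992) 408–425.

[5] E.T. Hale, W. Yin, Y. Zhang, Fixed-point continuation for $\ell_1$-minimization: methodology and convergence, SIAM J. Optim. 19 (2008) 1107–1130.

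[6] J. Liang, J. Fadili, G. Peyré, Activity identification and local linear convergence of forward–backward-type methods, SIAM J. Optim. 27 (2017) 408–437.

[7] C.J. Rozell, D.H. Johnson, R.G. Baraniuk, B.A. Olshausen, Sparse coding via thresholding and local competition in neural circuits, Neural Comput. 20 (2008) 2526–2563.

[8] Y. Liu, J. Hu, A neural network for $\ell_1-\ell_2$ minimization based on scaled gradient projection: Application to compressed sensing, Neurocomputing 173 (2016) 988–993.

[9] A. Balavoine, J. Romberg, C.J. Rozell, Convergence and rate analysis of neural networks for sparse approximation, IEEE Trans. Neural Netw. Learn. Syst. 23 (2012) 1377–1389.

[10] A. Balavoine, C.J. Rozell, J. Romberg, Convergence speed of a dynamical system for sparse recovery, IEEE Trans. Signal Process. 61 (2013) 4259–4269.

[11] V. Centorrino, A. Gokhale, A. Davydov, G. Russo, F. Bullo, Positive competitive networks for sparse reconstruction, Neural Comput. 36 (2024) 1163–1197.

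[12] A. Gokhale, A. Davydov, F. Bullo, Proximal gradient dynamics: monotonicity, exponential convergence, and applications, arXiv:2409.10664, 2024.

[13] M. Bayati, A. Montanari, The LASSO risk for Gaussian matrices, IEEE Trans. Inf. Theory 58 (2012) 1997–2017.

[14] L. Miolane, A. Montanari, The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning, Ann. Stat. 49 (2021) 2313–2335.

[15] M. Celentano, A. Montanari, Y. Wei, The Lasso with general Gaussian designs with applications to hypothesis testing, Ann. Stat. 51 (2023) 2194–2220.

[16] J. Baik, G. Ben Arous, S. Péché, Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices, Ann. Probab. 33 (2005) 1643–1697.

[17] J.W. Silverstein, The smallest eigenvalue of a large dimensional Wishart matrix, Ann. Probab. 13 (1985) 1364–1368.

[18] Q. Zhou, Monte Carlo simulation for Lasso-type problems by estimator augmentation, J. Am. Stat. Assoc. 109 (2014) 1495–1516.

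[19] X. Tian Harris, S. Panigrahi, J. Markovic, N. Bi, J. Taylor, Selective sampling after solving a convex problem, arXiv:1609.05609, 2016.

[20] M. Celentano, Z. Fan, S. Mei, Local convexity of the TAP free energy and AMP convergence for $\mathbb Z_2$-synchronization, Ann. Stat. 51 (2023) 519–546.

[21] R.J. Tibshirani, The lasso problem and uniqueness, Electron. J. Stat. 7 (2013) 1456–1490.
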